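\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\conv}{conv}

\title{Reference prices for energy storage with minimum switching times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flatley, MacKay and Waterson showed that a strategy for an energy store is optimal if it is supported by a reference price. We prove the converse under a non-convex operating constraint: the store must idle for a time $\tau$ between charging and discharging. We assume a fixed capacity and no leakage. The running cost may be non-convex, but it must have a Lipschitz convex envelope, give no reward for instantaneous cycling, and vary monotonically in time around any profitable trade which is faster than $\tau$. If costs are constant on market slots, the last condition holds whenever the interior slots last at least $2\tau$ and the end slots at least $\tau$, and the problem is then equivalent to a convex program of linear size. This threshold is exact. On every other partition into two or more slots the converse fails for some data, and the problem is NP-hard once slots of length $(2-\delta)\tau$ are allowed, for any fixed $\delta>0$. Arbitrarily small leakage can also destroy the converse when $\tau>0$. When $\tau=0$, it holds with leakage and time-varying capacity.
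\end{abstract}

\section{Introduction}
In an electricity system which relies on wind and solar generation, prices move quickly, and a store profits from these movements by alternating between charging and discharging. Many stores cannot reverse at once. A pumped hydro plant, for example, stands idle while it passes from pumping to generating. The operator must therefore decide which reversals are worth the lost time, and when that time should be spent. The set of permitted strategies is not convex, and it is not clear that these decisions can be guided by placing a value on the stored energy.

Without switching times, this value is well understood. In discrete time and for convex costs, Cruise, Flatley, Gibbens and Zachary \cite{CFGZ} prove that there is an optimal strategy which is supported by a reference price, and they compute both sequentially. Later work gives fast exact recursions for the value function \cite{Gir} and a test for forecast horizons \cite{PLMPP}. In continuous time, multipliers for state constraints are supplied, under a constraint qualification, by convex duality \cite{Roc72} or by the maximum principle \cite{HSV}. These results do not cover a non-convex constraint which links the power outputs at different times.

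A second group of papers studies the non-convexity which comes from forbidding a store to charge and discharge in the same period. They give conditions under which this restriction is harmless \cite{AB,PLP,LLG}, or inequalities for the convex hull of the feasible set \cite{Mor}. Constraints on the duration of a mode are usually treated with integer variables or a search over switching events (see, for example, \cite{BGM,YPH}). Such methods are flexible, but they do not show that the optimum is supported by a price for stored energy.

The closest work to ours is that of Flatley, MacKay and Waterson \cite{FMW}. Their main result, \cite[Proposition 2.1]{FMW}, states that a strategy is optimal if it has a reference price, whatever the additional operating constraints. In \cite[Section 4.1]{FMW} they propose to handle a minimum switching time $\tau$ by searching for such a price. They do not show that one exists, and we know of no later result which does.

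In this paper we make their sufficient condition necessary and sufficient, for the bounded running costs of Section~\ref{sec:model}. Firstly, we consider a store of fixed capacity with no leakage, whose cost is \emph{$\tau$-regular}. Roughly, this means that instantaneous cycling is unprofitable, and that costs move in one direction around any profitable trade which the switching time forbids. We prove that optimal strategies exist, that one reference price supports all of them, and that optimality can be checked by comparing times which are exactly $\tau$ apart (Theorem~\ref{thm:main}). Secondly, for such a store and costs which are constant on market slots, we identify exactly the slot lengths for which the converse always holds. For those lengths, a price-taking store with non-negative prices is scheduled by a linear program, whereas slightly shorter slots make the problem NP-hard. With half-hourly prices, the converse is guaranteed for switching times up to fifteen minutes and no further. Finally, we show that leakage, or a reward for instantaneous cycling, can destroy the converse when $\tau>0$, although neither does so when $\tau=0$.

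Several of our tools are standard. We relax the modes of operation using perspective functions, as in \cite{FG}, remove the non-convexity of the running cost by Aumann's form of Lyapunov's theorem \cite{Aum}, and obtain a multiplier from an exact penalty. Splitting a changeover between two adjacent periods is familiar from lot-sizing \cite{MCA}, where it is combined with integer variables. The new step is the proof that the relaxation of the switching constraint is exact.

We describe the model next. Section~\ref{sec:char} states the characterization and treats the case $\tau=0$. Section~\ref{sec:det} proves the main theorem and gives an algorithm for market slots. Section~\ref{sec:simple} specializes to a price-taking store and shows that the results are sharp. Section~\ref{sec:ill} works through an example, and Section~\ref{sec:conc} concludes.

\subsection{The storage model}\label{sec:model}
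We keep the notation of \cite{FMW} where possible. The cost per unit time of charging at the rate $v$ at time $t$ is $L(t,v)$, where a negative $v$ means discharging. The function $L:[0,T]\times\re\to(-\infty,\infty]$ is Borel, is lower semicontinuous in $v$, and satisfies $L(t,0)=0$. The set of available powers is $U(t)=\{v:L(t,v)<\infty\}$. We write $\hat L(t,\cdot)$ for the convex envelope of $L(t,\cdot)$, and assume throughout that there is a constant $K>0$ such that, for all $t$,
\begin{equation}\label{standing}
|v|\le K \ \text{ and } \ |L(t,v)|\le K \ \text{ on } U(t),\qquad \hat L(t,\cdot)\text{ is $K$-Lipschitz on }\conv U(t).
\end{equation}
Thus $U(t)$ is compact, and $\hat L=L$ at its least and greatest points. These assumptions allow for inefficiency, market impact, minimum operating levels, periods of closure, and jumps in the running cost when a further motor is used.

A \emph{strategy} is a measurable function $q$ with $q(t)\in U(t)$ for almost every $t$. (The strategies of \cite{FMW} are piecewise continuous. For market slots we shall find piecewise constant optimal strategies and reference prices.) The cost and the level of the store are given by
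\[
C[q]=\int_0^TL(t,q(t))\,dt,\qquad \ell[q](t)=e^{-\alpha t}\Big(\ell_0+\int_0^te^{\alpha r}q(r)\,dr\Big),
\]
where $\alpha\ge0$ is the leakage rate. Given continuous functions $E^-<E^+$ on $(0,T)$ and a terminal level $\ell_T$, the \emph{level constraints} are
\begin{equation}\label{level}
E^-(t)\le\ell[q](t)\le E^+(t)\quad\forall t\in(0,T),\qquad \ell[q](T)=\ell_T .
\end{equation}
The store has \emph{fixed capacity} $M>0$ if $E^-\equiv0$ and $E^+\equiv M$.

Let $\tau\ge0$ be the minimum switching time. We denote by $\Gamma$ the set of strategies such that $q(t)q(t')\ge0$ for almost all pairs with $|t-t'|<\tau$. Equivalently, the essential supports $A^\pm$ of $q_\pm=\max(\pm q,0)$ are at least a distance $\tau$ apart. If $\tau>0$, then two distinct times $t\in A^\pm$ with $t+\tau\in A^\mp$ differ by at least $\tau$, so there are only finitely many. Hence every $q\in\Gamma$ also satisfies
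\begin{equation}\label{shift}
q(t)q(t+\tau)\ge0\qquad\text{for almost every }t\in(0,T-\tau).
\end{equation}

\begin{defn}[Admissibility and optimality]
The set $X$ of admissible strategies consists of those $q\in\Gamma$ which satisfy (\ref{level}). A minimizer of $C$ over $X$ is called optimal.
\end{defn}

\section{Characterization of optimal strategies}\label{sec:char}
We begin by recording the hypotheses of \cite[Proposition 2.1]{FMW} in a form which needs no differentiability. Put
\[
\Lag[q,\mu]=C[q]-\int_0^Te^{\alpha t}\mu(t)q(t)\,dt .
\]

\begin{defn}[Reference price]\label{def:ref}
A bounded function $\mu:(0,T)\to\re$ is a reference price for $q^*\in X$ if
\begin{enumerate}[(i)]
\item $q^*$ minimizes $\Lag[\,\cdot\,,\mu]$ over $\Gamma$;
\item $\mu$ is non-increasing on every interval on which $\ell[q^*]<E^+$, and non-decreasing on every interval on which $\ell[q^*]>E^-$.
\end{enumerate}
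\end{defn}

For a right-continuous, piecewise differentiable $\mu$, condition (ii) is the complementary slackness condition of \cite{FMW}. In that paper, $\Gamma$ is enforced in (i) by charging a constant $\rho^*$ for any violation. Since $\Lag[\,\cdot\,,\mu]$ is bounded, this is equivalent to (i) when $\rho^*$ is large.

The next lemma is the argument of \cite{FMW}, applied to an average of two strategies. We need this form for the counterexamples.

\begin{lemma}[Sufficiency]\label{lem:suff}
Suppose that $q^*\in X$ has a reference price. If $q^1,q^2\in\Gamma$, $\theta\in[0,1]$, and $\bar q=(1-\theta)q^1+\theta q^2$ satisfies (\ref{level}), then
\[
C[q^*]\le(1-\theta)C[q^1]+\theta C[q^2].
\]
In particular, $q^*$ is optimal.
\end{lemma}
\begin{proof}
Let $D=e^{\alpha t}(\ell[\bar q]-\ell[q^*])$, which vanishes at $0$ and $T$. By (i), the right-hand side exceeds $C[q^*]$ by at least $\int_0^T\mu\dot D\,dt$. On a component of $\{D>0\}$ we have $\ell[q^*]<E^+$, so $\mu$ is non-increasing there and the component contributes $-\int D\,d\mu\ge0$. Components of $\{D<0\}$ are treated in the same way, and $\dot D=0$ almost everywhere on $\{D=0\}$.
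\end{proof}

When there is no switching time, the converse holds in general. Under a constraint qualification this is a form of the maximum principle \cite{HSV}. The following direct argument needs none.

\begin{prop}[Necessity with no switching time]\label{prop:zero}
Let $\tau=0$. Then $q^*\in X$ is optimal if and only if it has a reference price.
\end{prop}
\begin{proof}
Let $q^*$ be optimal, write $\ell=\ell[q^*]$, and set
\[
R(t,v)=e^{-\alpha t}\,\frac{L(t,v)-L(t,q^*(t))}{v-q^*(t)},\qquad \beta(t)=\inf_{v>q^*(t)}R(t,v),\qquad\sigma(t)=\sup_{v<q^*(t)}R(t,v).
\]
The functions $\beta$ and $\sigma$ are Lebesgue measurable, and (i) holds if $\sigma\le\mu\le\beta$ almost everywhere. For $t\in(0,T)$, let $N(t)$ be the set of $t'\in(0,T)$ such that either $t\le t'$ and $\ell<E^+$ on $[t,t']$, or $t'\le t$ and $\ell>E^-$ on $[t',t]$. This is an interval of positive length which contains $t$, and $N(t')\subset N(t)$ whenever $t'\in N(t)$. Therefore $\mu_0(t)=\esssup_{N(t)}\sigma\in[-\infty,\infty]$ satisfies (ii).

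Almost every $t$ is a density point of each of the sets $\{\sigma>\lambda\}$ and $\{\beta<\lambda\}$, with $\lambda$ rational, to which it belongs. For such $t$ we have $\sigma(t)\le\mu_0(t)$. Suppose that $\beta(t)<\lambda<\mu_0(t)$ for a rational $\lambda$. Then, between $t$ and some $t'\in N(t)$, there are sets $S_1\subset\{\beta<\lambda\}$ and $S_2\subset\{\sigma>\lambda\}$ of positive measure, with all of $S_1$ nearer to $t$ than all of $S_2$. Select measurably $v>q^*$ on $S_1$ with $R<\lambda$, and $v<q^*$ on $S_2$ with $R>\lambda$. Shrink both sets until $\int_{S_j}e^{\alpha r}|v-q^*|\,dr=\varepsilon$ for $j=1,2$. Replacing $q^*$ by $v$ on $S_1\cup S_2$ strictly lowers the cost. The level changes only between $t$ and $t'$, by at most $\varepsilon$, upwards if $t<t'$ and downwards if $t'<t$. For small $\varepsilon$ the new strategy is admissible, which is a contradiction.

Thus $\sigma\le\mu_0\le\beta$ almost everywhere. At such a time, either $q^*(t)$ is the least or greatest point of $U(t)$, or $\sigma$ and $\beta$ are finite and $L(t,\cdot)$ has a supporting line at $q^*(t)$. In both cases $L=\hat L$ at $q^*(t)$, so (\ref{standing}) gives $\sigma\le K$ and $\beta\ge-K$. The truncation of $\mu_0$ to $[-K,K]$ is therefore a reference price.
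\end{proof}

This argument fails when $\tau>0$, because inserting even a very small discharge may force the store to give up a long period of charging. To describe when this difficulty can be overcome, we introduce the best unit prices at which the store can buy and sell,
\[
b(t)=\inf_{v>0}\frac{L(t,v)}{v},\qquad s(t)=\sup_{v<0}\frac{L(t,v)}{v}.
\]
The inequality $s(t)\le b(t)$ says that instantaneous cycling earns nothing. A pair of times $t<t'$ with $t'-t<\tau$ is an \emph{upward conflict} if $b(t)<s(t')$, and a \emph{downward conflict} if $s(t)>b(t')$. A conflict is thus a profitable trade which the switching time forbids.

An interval $(c,d)\subset(0,T)$ with $d-c>\tau$ is a \emph{rising window} if $b$ and $s$ are non-decreasing on it, and $t\mapsto L(t,v)/v$ is non-decreasing on $(c,d-\tau)$ for each $v>0$ and on $(c+\tau,d)$ for each $v<0$. It is a \emph{falling window} if $b$ and $s$ are non-increasing on it, and $t\mapsto L(t,v)/v$ is non-increasing on $(c,d-\tau)$ for each $v<0$ and on $(c+\tau,d)$ for each $v>0$.

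\begin{defn}[$\tau$-regular costs]\label{def:reg}
The cost $L$ is $\tau$-regular if $s\le b$ on $[0,T]$ and there is a finite family of disjoint windows, each designated as rising or falling, with the following property. For every upward (downward) conflict $(t,t')$, the interval $(t'-\tau,t+\tau)$ is contained in a rising (falling) window of the family.
\end{defn}

We fix such a family, and from now on a window means one of its members. Call $(t,+)$ the \emph{option} to charge at time $t$, and $(t,-)$ the option to discharge. If stored energy is valued at $\lambda$, these options are worth
\[
G^\pm(t,\lambda)=\max_{\pm v\ge0}\big(\lambda v-L(t,v)\big)\ge0 .
\]
Note that $G^+=0$ for $\lambda\le b(t)$ and $G^-=0$ for $\lambda\ge s(t)$. For each window $(c,d)$ and each $t\in(c,d-\tau)$, we \emph{pair} $(t,+)$ with $(t+\tau,-)$ if the window is rising, and $(t,-)$ with $(t+\tau,+)$ if it is falling. No option has more than one partner.

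Let $\alpha=0$. Given $\mu$ and $q$, abbreviate $G^\pm(t,\mu(t))$ to $G^\pm(t)$, and let
\[
g^\pm(t)=\big(\mu(t)q(t)-L(t,q(t))\big)\mathbf 1_{\{\pm q(t)>0\}}
\]
be the amount which $q$ earns from the option $(t,\pm)$. We say that $q$ obeys the \emph{pairing rule} if, for almost every $t$,
\begin{equation}\label{rule}
\begin{aligned}
g^\pm(t)+g^\mp(t+\tau)&=\max\{G^\pm(t),G^\mp(t+\tau)\}&&\text{if $(t,\pm)$ is paired with $(t+\tau,\mp)$},\\
g^\pm(t)&=G^\pm(t)&&\text{if $(t,\pm)$ has no partner}.
\end{aligned}
\end{equation}

\begin{thm}[Characterization with minimum switching times]\label{thm:main}
Let $\tau>0$. Suppose that the store has fixed capacity, that $\alpha=0$, that $L$ satisfies (\ref{standing}) and is $\tau$-regular, and that $X\ne\emptyset$. Then an optimal strategy exists. Moreover, there is a function $\mu$ of bounded variation such that the following are equivalent for every $q\in X$:
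\begin{enumerate}[(a)]
\item $q$ is optimal;
\item $\mu$ is a reference price for $q$;
\item $q$ and $\mu$ satisfy Definition~\ref{def:ref}(ii) and the pairing rule (\ref{rule}).
\end{enumerate}
\end{thm}

Charging at time $t$ prevents discharging throughout $(t-\tau,t+\tau)$. The theorem says that at most one lost opportunity, exactly $\tau$ away, needs to be weighed against it. The minimization over $\Gamma$ in Definition~\ref{def:ref}(i) is thereby reduced to a pointwise comparison.

\section{Determination of optimal strategies with minimum switching times}\label{sec:det}
The hypotheses of Theorem~\ref{thm:main} are in force throughout this section. Replacing $q$, $\ell$ and $L(t,v)$ by $-q$, $M-\ell$ and $L(t,-v)$ exchanges charging with discharging, and rising with falling windows. We use this symmetry to omit repeated arguments.

\subsection{Preliminary results and definitions}
Take the convex envelopes of the restrictions of $L(t,\cdot)$ to $(-\infty,0]$ and to $[0,\infty)$. Both vanish at $0$, where their slopes are $s(t)\le b(t)$, so together they form a convex function. It follows that
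\begin{equation}\label{sides}
\text{on each half-line $\pm v\ge0$, the function $\hat L(t,\cdot)$ is the envelope of the restriction of $L(t,\cdot)$.}
\end{equation}
In particular $\hat L(t,0)=0$, $s\le K$ and $b\ge-K$.

For $y\in\re$ and $h^+,h^-\ge0$, define
\begin{equation}\label{Phi}
\Phi(t,y,h^+,h^-)=\sup_{\lambda\in\re}\big(\lambda y-h^+G^+(t,\lambda)-h^-G^-(t,\lambda)\big).
\end{equation}
This function is convex and lower semicontinuous in $(y,h^+,h^-)$, and non-increasing in $h^\pm$. Choose a finite $\lambda_0\in[s(t),b(t)]$. If $y\ge0$, the supremum may be restricted to $\lambda\ge\lambda_0$, where $G^-=0$, and so it does not depend on $h^-$. Since $G^+$ is the conjugate of the restriction of $L$ to $[0,\infty)$, biconjugation, (\ref{sides}) and symmetry give
\begin{equation}\label{persp}
\Phi(t,0,h^+,h^-)=0,\qquad\Phi(t,y,h^+,h^-)=h^\pm\hat L(t,y/h^\pm)\quad\text{if }\pm y>0,
\end{equation}
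where the last expression is $+\infty$ if $h^\pm=0$. Wherever $\Phi$ is finite, $|\Phi|\le K|y|$.

\begin{defn}[Relaxed strategies]
A relaxed strategy is a measurable triple $z=(q,u^+,u^-)$, where $u^\pm(t)\in[0,1]$ is the weight of the option $(t,\pm)$, such that the weights in almost every pair sum to at most $1$ and
\[
J[z]=\int_0^T\Phi\big(t,q(t),u^+(t),u^-(t)\big)\,dt<\infty .
\]
We write $Z$ for the set of relaxed strategies, $Z_0$ for those which satisfy (\ref{level}), and $V=\inf_{Z_0}J$.
\end{defn}

By (\ref{shift}), each $q\in\Gamma$ gives a relaxed strategy $z_q=(q,\mathbf 1_{\{q>0\}},\mathbf 1_{\{q<0\}})$ with $J[z_q]\le C[q]$. Hence $Z_0\neq\emptyset$ and $V\le\inf_XC$. The following lemma is the heart of the paper.

\begin{lemma}[Exactness of the relaxation]\label{lem:exact}
There exists $q^*\in X$ with $C[q^*]=V$.
\end{lemma}
\begin{proof}
The set $Z_0$ is bounded, closed and convex in $L^2(0,T)^3$. The functional $J$ is convex, and it is lower semicontinuous by Fatou's lemma. Its minimizers on $Z_0$ therefore form a non-empty weakly compact set, on which $\int|q|$ attains a minimum. We call a minimizer \emph{lean} if it attains this minimum.

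Write $\ell=\ell[q]$. A \emph{hill} is an interval $(r,r')$ such that $\ell(r)=\ell(r')<\ell(t)$ for all $t\in(r,r')$. A \emph{dip} is defined by the reverse inequality. Either is \emph{short} if $r'-r<\tau$.

\textit{Step 1: locating the short hills and dips.} For a lean minimizer, we claim that every hill $(r,r')$ contains times $t<t'$ with $b(t)<s(t')$. If not, then $m(t)=\min\{K,\inf_{(r,t]}b\}$ is bounded and non-increasing, and $s\le m\le b$ on the hill. Taking $\lambda=m(t)$ in (\ref{Phi}) gives
\[
\int_r^{r'}\Phi\,dt\ge\int_r^{r'}mq\,dt=-\int_{(r,r')}\big(\ell-\ell(r)\big)\,dm\ge0 .
\]
Setting $q=0$ on the hill then keeps $z$ in $Z_0$, does not increase $J$, and strictly reduces $\int|q|$. This contradiction proves the claim. By symmetry, every dip contains times $t<t'$ with $s(t)>b(t')$.

There are two consequences. A short hill contains an upward conflict $(t,t')$ and lies within $(t'-\tau,t+\tau)$, so it lies in a rising window. Also, a rising window contains no dip, because $s(t)\le s(t')\le b(t')$ for $t<t'$ in the window. Likewise, every short dip lies in a falling window, and a falling window contains no hill.

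\textit{Step 2: opening a gap in each window.} Let $(c,d)$ be a rising window which contains a short hill. As it contains no dip, $\ell$ is non-decreasing on $[c,e]$, constant on $[e,e']$ and non-increasing on $[e',d]$, where $[e,e']$ is the set of maximizers of $\ell$ on $[c,d]$. For small $\varepsilon>0$, the set $\{t\in(c,d):\ell(t)>\ell(e)-\varepsilon\}$ is a short hill $(r,r')$. It contains an upward conflict $(t,t')$, and $(t'-\tau,t+\tau)\subset(c,d)$ because the windows are disjoint. Thus $r<t\le d-\tau$ and $r'>t'\ge c+\tau$. Letting $\varepsilon\to0$ gives $e\le d-\tau$ and $e'\ge c+\tau$. Within the window, therefore, all charging occurs in $(c,d-\tau)$ and all discharging in $(c+\tau,d)$.

Put $h^+=\int_c^{d-\tau}u^+\,dt$ and $h^-=\int_{c+\tau}^du^-\,dt$. Integrating the constraint on paired weights gives
\begin{equation}\label{room}
h^++h^-\le d-c-\tau .
\end{equation}
We now compress the charging into $(c,c+h^+)$. For $0<x<h^+$, let $\psi(x)$ be the first time at which $\int_c^{\psi(x)}u^+\,dt=x$. Then $c+x\le\psi(x)<d-\tau$, and $\psi$ carries Lebesgue measure on $(0,h^+)$ to the measure $u^+dt$ on $(c,d-\tau)$. Define, almost everywhere,
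\[
\tilde q(c+x)=\frac{q_+(\psi(x))}{u^+(\psi(x))}.
\]
Since $q_+=0$ almost everywhere on $\{u^+=0\}$, we have $\int_c^{c+h^+}\tilde q\,dt=\int_c^dq_+\,dt$. By (\ref{sides}) and the definition of a rising window, $\hat L(t,v)$ is non-decreasing in $t\in(c,d-\tau)$ for $v\ge0$. Hence, by (\ref{persp}),
\[
\int_c^{c+h^+}\hat L(t,\tilde q(t))\,dt\le\int_0^{h^+}\hat L\big(\psi(x),\tilde q(c+x)\big)\,dx=\int_{(c,d)\cap\{q>0\}}\Phi\,dt .
\]
For $v\le0$, the function $\hat L(t,v)$ is non-increasing in $t\in(c+\tau,d)$. The same construction, run backwards from $d$, therefore compresses the discharging into $(d-h^-,d)$, with the same total energy and no greater cost.

Set $\tilde q=0$ between these two intervals, and take their indicator functions as the new weights $u^+$ and $u^-$ on the window. By (\ref{room}), the idle period lasts at least $\tau$, so the paired weights still sum to at most $1$. The new level rises from $\ell(c)$ to $\ell(e)$ and then falls to $\ell(d)$, and $\int|q|$ is unchanged. We have thus obtained another lean minimizer. It agrees with the old one outside the window and has no short hill inside it.

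Carry out this operation, or its mirror image, in each window which needs it. By Step 1, the resulting lean minimizer has no short hill or dip anywhere. Its level is then monotone on every interval of length less than $\tau$, so its supports $A^+$ and $A^-$ are at least $\tau$ apart. Since $\hat L(t,q)=\Phi(t,q,1,1)\le\Phi(t,q,u^+,u^-)$, we also have $\int_0^T\hat L(t,q)\,dt\le V$.

\textit{Step 3: returning to the original cost.} We use the following theorem of Aumann \cite{Aum}. If a set-valued map $F$ on a bounded Borel subset of $\re$ has a Borel graph and non-empty, uniformly bounded values in $\re^2$, then the integrals of the measurable selections of $F$ and of $\conv F$ form the same set.

Divide $[0,T]$ into finitely many intervals $I$ of length less than $\tau$. Each meets at most one of $A^\pm$. On $I\cap A^\pm$, let $F(t)=\{(v,y):\pm v\ge0,\ L(t,v)\le y\le K\}$. By (\ref{sides}), $(q,\hat L(t,q))$ is a selection of $\conv F$. So there is a function $q^*$ on $I\cap A^\pm$ with $\pm q^*\ge0$, $\int q^*=\int q$ and $\int L(t,q^*)\le\int\hat L(t,q)$. Put $q^*=0$ outside $A^+\cup A^-$. Then $q^*\in\Gamma$. Its level is monotone on each $I$ and agrees with $\ell$ at the ends of $I$, so $q^*\in X$. Finally, $C[q^*]\le V\le\inf_XC$.
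\end{proof}

We next show that little can be gained from a small violation of the level constraints. Since $X\ne\emptyset$, we have $\ell_0,\ell_T\in[0,M]$ and
\begin{equation}\label{reach}
\int_0^T\min U(t)\,dt\le\ell_T-\ell_0\le\int_0^T\max U(t)\,dt .
\end{equation}

\begin{lemma}[Exact penalty]\label{lem:pen}
Suppose that both inequalities in (\ref{reach}) are strict. Then there is a constant $K'$ such that $J[z]\ge V-K'\varepsilon$ whenever $z\in Z$ and $\varepsilon\ge0$ satisfy $-\varepsilon\le\ell[q]\le M+\varepsilon$ and $|\ell[q](T)-\ell_T|\le\varepsilon$.
\end{lemma}
\begin{proof}
As $J$ is bounded on $Z$, we need only consider small $\varepsilon$. Let $\kappa>0$ be the smaller slack in (\ref{reach}). We can make the terminal level exactly $\ell_T$ by averaging $z$ with $(\max U,1,0)$ or with $(\min U,0,1)$, giving this second strategy a weight of at most $\varepsilon/\kappa$. This moves the level by $O(\varepsilon)$ and increases $J$ by at most $O(\varepsilon)$, uniformly in $z$. We may therefore assume that $\ell=\ell[q]$ satisfies $\ell(T)=\ell_T$, and that $\varepsilon\le M/2$.

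Let $(r,r')$ be a component of $\{t\in(0,T):\ell(t)>M/2\}$ on which $\ell$ exceeds $M$ somewhere. As $\ell$ is $K$-Lipschitz, there are at most $1+2KT/M$ such components. On $[r,r']$ define
\[
\varphi(t)=\Big(\min\big\{\max_{[r,t]}\ell,\ \max_{[t,r']}\ell\big\}-M\Big)_+ .
\]
Since $\ell(r),\ell(r')\le M$, this function starts at $0$, rises to a value of at most $\varepsilon$, and falls back to $0$. It satisfies $0\le\ell-\varphi\le M$, and $\dot\varphi(t)\in\{0,q(t)\}$ almost everywhere. Replacing $q$ by $q-\dot\varphi$, with the same weights, thus sets $q$ to zero on a set on which $\int|q|\le2\varepsilon$. This changes $J$ by at most $2K\varepsilon$. After treating all such components, and symmetrically those of $\{\ell<M/2\}$, we obtain an element of $Z_0$ of cost at most $J[z]+O(\varepsilon)$.
\end{proof}

\subsection{Construction of the reference price}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
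By Lemma~\ref{lem:exact}, an optimal strategy exists and its cost is $V$. Lemma~\ref{lem:suff} shows that (b) implies (a).

For a bounded measurable $\mu$, let $\Sigma[\mu]$ be the integral of the right-hand sides of (\ref{rule}) over all pairs and all options with no partner. Let $q\in\Gamma$. We have $g^\pm\le G^\pm$, and by (\ref{shift}) the strategy uses at most one option from almost every pair. So each left-hand side in (\ref{rule}) is at most the corresponding right-hand side. Integrating gives
\begin{equation}\label{bound}
-\Lag[q,\mu]\le\Sigma[\mu]\quad\forall q\in\Gamma,\qquad\text{with equality if and only if $q$ obeys (\ref{rule}).}
\end{equation}
Hence (c) implies (b). It remains to find $\mu$ for which (a) implies (c).

If the second inequality in (\ref{reach}) is an equality, then $q=\max U$ is the only admissible strategy. Take $\mu\equiv K$. Then $G^-=0$, and $\max U(t)$ maximizes $Kv-L(t,v)$ by (\ref{standing}), so (c) holds. Equality in the first inequality is symmetric.

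Otherwise, let $Y$ be the convex set of all $y\in L^1(0,T)$ for which $\ell[y]$ satisfies (\ref{level}), and define
\[
W(f)=\inf\big\{J[z]+K'\|y-q-f\|_1:\ z=(q,u^+,u^-)\in Z,\ y\in Y\big\},\qquad f\in L^1(0,T).
\]
The function $W$ is finite, convex and Lipschitz. As $|\ell[q]-\ell[y]|\le\|y-q\|_1$, Lemma~\ref{lem:pen} gives $W(0)=V$. Let $-\mu\in L^\infty(0,T)$ be a subgradient of $W$ at $0$. Since $J[z]\ge W(y-q)$, we obtain
\begin{equation}\label{dual}
J[z]-\int_0^T\mu q\,dt\ge V-\int_0^T\mu y\,dt\qquad\forall z\in Z,\ y\in Y.
\end{equation}

Now let $q^*$ be any optimal strategy. Taking $z=z_{q^*}$ in (\ref{dual}) gives $\int\mu(y-q^*)\,dt\ge0$ for all $y\in Y$. If $\varphi\ge0$ is smooth, with compact support in the open set $\{t\in(0,T):\ell[q^*](t)<M\}$, then $q^*+\varepsilon\dot\varphi\in Y$ for small $\varepsilon>0$. Thus $\int\mu\dot\varphi\,dt\ge0$, and the distributional derivative of $\mu$ is non-positive on this set. In the same way it is non-negative on $\{\ell[q^*]>0\}$. The two sets cover $(0,T)$, so $\mu$ has a unique right-continuous representative, and this satisfies Definition~\ref{def:ref}(ii). It is bounded, and it is monotone on every interval of length less than $M/K$, so it has bounded variation.

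Finally, we apply (\ref{dual}) with $y=q^*$ and the following $z$. Give weight $1$ to each option with no partner and to the more valuable option of each pair (the earlier one in a tie), and weight $0$ to the rest. Since $s\le b$, at most one of $G^\pm(t)$ is positive. If one is positive and has weight $1$, let $q(t)$ be a measurably selected maximizer in its definition. Otherwise let $q(t)=0$. Then $\mu q-\Phi\ge u^+G^++u^-G^-$, and the right-hand side integrates to $\Sigma[\mu]$. Hence (\ref{dual}) gives $-\Lag[q^*,\mu]\ge\Sigma[\mu]$, and $q^*$ obeys the pairing rule by (\ref{bound}).
\end{proof}

\subsection{The algorithm}\label{sec:alg}
Market prices are usually fixed over \emph{slots}. Let $0=t_0<\dots<t_n=T$ with $n\ge2$, put $\Delta_i=t_i-t_{i-1}$, and suppose that $L(t,\cdot)=L_i$ on $[t_{i-1},t_i)$, with $L(T,\cdot)=L_n$. We attach the subscript $i$ to all quantities derived from $L_i$. We assume that $s_i\le b_i$ for each $i$, and that
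\begin{equation}\label{slots}
\Delta_i\ge2\tau\quad(1<i<n),\qquad\Delta_1\ge\tau,\qquad\Delta_n\ge\tau .
\end{equation}
No relation is assumed between the costs in different slots.

Such a cost is automatically $\tau$-regular. Indeed, a conflict $(t,t')$ must involve adjacent slots, with $t<t_i\le t'$, so that $(t'-\tau,t+\tau)\subset(t_i-\tau,t_i+\tau)$. The latter intervals are disjoint subsets of $(0,T)$. An upward conflict at $t_i$ gives $s_i\le b_i<s_{i+1}\le b_{i+1}$, which makes the interval a rising window. A downward conflict makes it a falling window.

The algorithm reserves time at every $t_i$ for both possible reversals. For a change from charging to discharging, it reserves a time $a_i^+$ before $t_i$ and $\tau-a_i^+$ after it. The variable $a_i^-$ does the same for the opposite change. With the conventions $a_0^\pm=\tau$ and $a_n^\pm=0$, the times left for charging and discharging in slot $i$ are
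\[
h_i^\pm=\Delta_i-a_i^\pm-(\tau-a_{i-1}^\mp),
\]
and (\ref{slots}) ensures that these are non-negative.

\medskip\noindent
\textbf{Step 1:} With $x_0=\ell_0$ and $x_n=\ell_T$, solve the convex program
\begin{equation}\label{prog}
\begin{gathered}
\text{minimize}\quad\sum_{i=1}^n\Phi_i(y_i,h_i^+,h_i^-)\quad\text{subject to}\quad x_i-x_{i-1}=y_i\quad(1\le i\le n),\\
0\le x_i\le M,\qquad0\le a_i^\pm\le\tau\qquad(1\le i<n).
\end{gathered}
\end{equation}
\textbf{Step 2:} If $\pm y_i>0$, operate the store on the interval $(t_{i-1}+\tau-a_{i-1}^\mp,\ t_i-a_i^\pm)$, which has length $h_i^\pm$. Use at most two successive power levels $v$ with $\pm v\ge0$, whose average is $y_i/h_i^\pm$ and whose average cost is $\hat L_i(y_i/h_i^\pm)$. This is possible by (\ref{sides}). Leave the store idle at all other times.

\smallskip\noindent
\textbf{Step 3:} On slot $i$, set $\mu$ equal to the multiplier $\mu_i$ of the equation $x_i-x_{i-1}=y_i$.

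\begin{prop}\label{prop:alg}
Let the store have fixed capacity, with $\alpha=0$, $\tau>0$ and $X\ne\emptyset$. Suppose that $s_i\le b_i$ for all $i$ and that (\ref{slots}) holds. Then the minimizer and the multipliers above exist, Step 2 gives a piecewise constant optimal strategy, and Step 3 gives a reference price for every optimal strategy.
\end{prop}
\begin{proof}
Apply Step 2 to any feasible point of (\ref{prog}) of finite cost. Opposite modes in adjacent slots are separated by at least $\tau$, and non-adjacent slots are at least $2\tau$ apart. The level is monotone on each slot and equals $x_i$ at $t_i$. The strategy is therefore admissible, and by (\ref{persp}) its cost is the objective in (\ref{prog}).

Conversely, let $q\in\Gamma$. Put $y_i=\int_{t_{i-1}}^{t_i}q\,dt$ and, for $i<n$, put $a_i^\pm=\tau-|\{\pm q>0\}\cap(t_i-\tau,t_i)|$. By (\ref{shift}), $|\{\mp q>0\}\cap(t_i,t_i+\tau)|\le a_i^\pm$. The time spent in slot $i$ with $\pm q>0$ is thus at most
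\[
a_{i-1}^\mp+(\Delta_i-2\tau)+(\tau-a_i^\pm)=h_i^\pm ,
\]
where our conventions make the bound valid for the end slots as well. Integrating the inequality $L_i(q)\ge\lambda q-G_i^+(\lambda)\mathbf 1_{\{q>0\}}-G_i^-(\lambda)\mathbf 1_{\{q<0\}}$ and taking the supremum over $\lambda$ gives
\begin{equation}\label{lower}
\int_{t_{i-1}}^{t_i}L_i(q(t))\,dt\ge\Phi_i(y_i,h_i^+,h_i^-).
\end{equation}
An optimal strategy exists by Theorem~\ref{thm:main}. It follows that (\ref{prog}) has the minimum value $V$, that Step 2 gives an optimal strategy, and that every optimal $q$ gives a minimizer with $x_i=\ell[q](t_i)$ and with equality in (\ref{lower}).

Each $\Phi_i$ is finite exactly on the polyhedral cone $\{h^\pm\ge0,\ h^-\min U_i\le y\le h^+\max U_i\}$. It is Lipschitz there by (\ref{standing}) and (\ref{persp}), so it extends to a finite convex function on $\re^3$. A convex program with a finite objective, affine constraints and a finite value has a Kuhn--Tucker vector \cite[Theorem 28.2]{Roc70}. Thus there are $\mu_1,\dots,\mu_n$ such that every minimizer of (\ref{prog}) also minimizes
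\[
\sum_{i=1}^n\big(\Phi_i(y_i,h_i^+,h_i^-)-\mu_iy_i\big)+\sum_{i=1}^n\mu_i(x_i-x_{i-1})
\]
when the equations $x_i-x_{i-1}=y_i$ are dropped. The two sums are then minimized separately. Minimality of the first, together with (\ref{lower}), gives Definition~\ref{def:ref}(i). Minimality of the second gives $x_i=M$ if $\mu_{i+1}>\mu_i$ and $x_i=0$ if $\mu_{i+1}<\mu_i$, which is Definition~\ref{def:ref}(ii).
\end{proof}

\section{A price-taking store}\label{sec:simple}
We now turn to the model of \cite[Section 4]{FMW}, with $\tau>0$. The store has fixed capacity, its powers lie in $U=[-q_{\max}^-,q_{\max}^+]$ with $q_{\max}^\pm>0$, and it faces a bounded Borel price $p$. Losses are represented by weights $0<w_2\le1\le w_1$, and
\[
L(t,v)=p(t)\,(w_1v_+-w_2v_-)\qquad\forall v\in U .
\]
Thus $b=w_1p$ and $s=w_2p$.

\begin{cor}\label{cor:simple}
Let $\alpha=0$, $p\ge0$ and $X\ne\emptyset$. The conclusions of Theorem~\ref{thm:main} hold in each of the following cases.
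\begin{enumerate}
\item The price is constant on $n$ slots which satisfy (\ref{slots}). An optimal strategy and a reference price are then given by a linear program with $O(n)$ variables and constraints, and so can be found in polynomial time for rational data.
\item There are times $0=\theta_0<\dots<\theta_k=T$ such that $p$ is monotone on each $[\theta_{j-1},\theta_j]$, and $w_2p(t')\le w_1p(t)$ whenever $t$ and $t'$ are both at a distance less than $\tau$ from the same $\theta_j$.
\end{enumerate}
\end{cor}
\begin{proof}
In case 1, the program (\ref{prog}) has the objective $\sum_ip_i\max(w_1y_i,w_2y_i)$ and the additional constraints $-q_{\max}^-h_i^-\le y_i\le q_{\max}^+h_i^+$.

In case 2, let $(t,t')$ be a conflict. No $\theta_j$ lies in $(t'-\tau,t+\tau)$, since it would be at a distance less than $\tau$ from both $t$ and $t'$. This interval therefore lies in some $(\theta_{j-1},\theta_j)$. If the conflict is upward, then $p(t)<p(t')$ and $(\theta_{j-1},\theta_j)$ is a rising window. If it is downward, that interval is a falling window. So $L$ is $\tau$-regular.
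\end{proof}

Case 2 allows the price to rise and fall arbitrarily steeply between its turning points. It asks only that the movement of the price near each turning point, and near $0$ and $T$, is too small to pay for the round-trip losses.

\subsection{Stores with no reference price}
In this model an optimal strategy exists whenever $X\ne\emptyset$, for any $\alpha$ and $p$. Indeed, along a subsequence of a minimizing sequence, the functions $q_\pm$ converge weakly, and each support $A^\pm$ is either empty or converges in the Hausdorff metric. The limiting sets are at least $\tau$ apart and carry the weak limits, and both the cost and the level are linear in $(q_+,q_-)$. The examples below therefore concern the reference price only.

\begin{prop}[Sharpness]\label{prop:sharp}
Let $\tau>0$ and $q_{\max}^\pm=1$. In each of the following cases there are $M$, $\ell_0$ and $\ell_T$ for which optimal strategies exist but none has a reference price.
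\begin{enumerate}
\item (A short slot.) We have $\alpha=0$ and $w_1=w_2=1$. There are $n\ge2$ slots, one of which violates (\ref{slots}), and $p=1$ on that slot and $p=0$ elsewhere.
\item (Leakage.) We have $w_1=w_2=1$, $T=4\tau$ and $0<\alpha\le(\log2)/T$, with $p=0$ on $[0,2\tau)$ and $p=1$ on $[2\tau,T]$.
\item (Profitable cycling.) We have $\alpha=0$, $w_2<w_1$ and $p\equiv-1$.
\end{enumerate}
\end{prop}
\begin{proof}
In each case we show that $X\ne\emptyset$, and find two strategies in $\Gamma$ such that no admissible strategy satisfies the inequality of Lemma~\ref{lem:suff}.

\textit{Case 1.} Let $I$ be the closure of the short slot and $\Delta$ its length. For every $t\in I$, the set $\big((t-\tau,t+\tau)\cap[0,T]\big)\setminus I$ has positive measure. By continuity, this measure has a minimum $\eta>0$ over $t\in I$. Take $M=2T$ and $\ell_0=T$, so that no strategy can break the capacity constraints, and let $\ell_T-\ell_0=T-\Delta-\eta/2$. Put $q^1=1-\mathbf 1_I$ and $q^2=-\mathbf 1_I$. A suitable multiple of $q^1$ is admissible. With $\theta=\eta/(2T)$, the average $(1-\theta)q^1+\theta q^2$ satisfies (\ref{level}), and the average cost is $-\theta\Delta<0$.

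On the other hand, a strategy $q\in\Gamma$ with $C[q]=\int_Iq\,dt<0$ discharges somewhere in $I$. It is therefore unable to charge on a set of measure at least $\eta$ outside $I$. Then $\int_0^Tq\,dt<T-\Delta-\eta$, and $q$ is not admissible.

\textit{Case 2.} For $a\in[\tau,2\tau]$ let $q_a=\mathbf 1_{(0,a)}-\mathbf 1_{(a+\tau,T)}$, and for a constant $\lambda>0$ let $F(a)=-\Lag[q_a,\lambda]$. Then
\[
F'(a)=\lambda\big(e^{\alpha a}+e^{\alpha(a+\tau)}\big)-1,
\]
so $F$ is strictly convex. Choose $\lambda$ such that $F(\tau)=F(2\tau)$. Then $F'(\tau)<0$, which gives $\lambda<1/2$ and $\lambda e^{\alpha T}<1$. The coefficient $\lambda e^{\alpha t}-p(t)$ of $q(t)$ in $-\Lag[q,\lambda]$ is thus positive on the first slot and negative on the second.

Given $q\in\Gamma$, let $a$ be the greatest point of $\{\tau\}\cup(A^+\cap[0,2\tau])$. Then $q\le q_a$ on the first slot and $q\ge q_a$ on the second, almost everywhere. It follows that $q_\tau$ and $q_{2\tau}$ are the only minimizers of $\Lag[\,\cdot\,,\lambda]$ over $\Gamma$. Take $\ell_0=2T$ and $M=3T$, so that the capacity constraints cannot be broken, and let $\ell_T$ be the mean of the terminal levels of $q_\tau$ and $q_{2\tau}$. By continuity $X$ contains some $q_a$, but it contains neither minimizer. As the terminal level determines $\int e^{\alpha t}q\,dt$, every $q\in X$ has $C[q]>\frac12(C[q_\tau]+C[q_{2\tau}])$.

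\textit{Case 3.} Take $\ell_0=\ell_T=0$, $q^1\equiv1$, $q^2\equiv-1$ and $\theta=1/2$. The average cost is $-(w_1-w_2)T/2$. An admissible $q$ has $\int q_+=\int q_-<T/2$, because it is idle on a set of positive measure. Its cost $-(w_1-w_2)\int q_+$ is therefore strictly greater.
\end{proof}

Combining case 1 with Proposition~\ref{prop:alg} gives the exact threshold.

\begin{cor}\label{cor:iff}
Fix $\tau>0$ and a partition of $[0,T]$ into $n\ge2$ slots. Consider all stores with fixed capacity and no leakage, with arbitrary end levels and with slot costs which satisfy (\ref{standing}) and $s_i\le b_i$. Every optimal strategy of every such store has a reference price if and only if (\ref{slots}) holds.
\end{cor}

\subsection{The difficulty of shorter slots}
The same constant $2$ marks the limit of the polynomial-time algorithm, unless $\mathrm P=\mathrm{NP}$.

\begin{prop}\label{prop:hard}
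Fix a rational $\delta\in(0,1]$. Let $\alpha=\ell_0=\ell_T=0$ and $\tau=w_1=w_2=q_{\max}^\pm=1$. For rational data, with non-negative prices which are constant on slots of possibly unequal lengths, all at least $2-\delta$, it is NP-hard to decide whether a given profit can be attained.
\end{prop}
\begin{proof}
Given positive integers $k_1,\dots,k_m$, it is NP-complete to decide whether there is a set $S$ of exactly $m/2$ indices with $\sum_{j\in S}k_j=\frac12\sum_jk_j$ \cite[Problem SP12]{GJ}. Put $\varepsilon_j=\delta k_j/\sum_ik_i$ and $d_j=2-\varepsilon_j$. Take $m+1$ slots of length $4$ and price $0$. Between the $j$th and the next, insert a \emph{peak} slot of length $d_j$ and price $1+2/d_j$. Append a final slot of length $H=2m+3+\delta/2$ and price $3$, and let $M=T$.

An admissible $q$ has $\int q=0$, so its profit is $\int(1-p)q\,dt$. We bound this integral on three kinds of disjoint region.

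Consider peak $j$ together with the unit intervals on either side of it. If the store does not discharge during the peak, the contribution is at most $2$. Equality holds only if the store charges at full power on both sides and idles during the peak. Suppose instead that it discharges an amount $y>0$ during the peak. Its first and last discharging times there are at least $y$ apart, so the switching constraint leaves a total time of at most $d_j-y$ for charging on the two sides. The contribution is then at most $2y/d_j+d_j-y\le2$. Since $d_j<2$, equality holds only if $y=d_j$ and the store idles on both sides.

Consider next the final slot together with the preceding unit interval. If an amount $y$ is discharged in the final slot, then the contribution is at most $2y+(H-y)\le2H$. Equality holds only if $y=H$ and the store idles on the unit interval. The remaining time has measure $2m+3$ and contributes at most that amount, with equality only for charging at full power.

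The profit is therefore at most $4m+3+2H$. Equality requires $q$ to be the strategy $q_S$ which attains all of these bounds and discharges during the peaks in some set $S$. We have $q_S\in\Gamma$ and
\[
\int_0^Tq_S\,dt=4m+3-H-\sum_{j\in S}(2+d_j)=\big(2m-4|S|\big)+\Big(\sum_{j\in S}\varepsilon_j-\frac\delta2\Big).
\]
The first bracket is an integer and the second lies in $[-\frac12,\frac12]$. So the integral vanishes exactly when $S$ solves the partition problem. In that case $q_S$ is admissible, because at least two units are charged in each slot of price $0$, fewer than two are discharged in each peak, and the level falls to $0$ in the final slot. The bound is thus attained if and only if the partition problem has a solution.
\end{proof}

\section{Illustrative results}\label{sec:ill}
Consider the store of Section~\ref{sec:simple} with $\alpha=\ell_0=\ell_T=0$ and $\tau=M=w_1=w_2=q_{\max}^\pm=1$. Take $2m$ slots, where $m\ge3$, with $t_i=2i-1$ for $0<i<2m$ and $T=4m-2$, so that equality holds throughout (\ref{slots}). Let the prices be $1,2,0,2,\dots,0,2$. We claim that
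\[
q^*=\mathbf 1_{(0,1/2)}-\mathbf 1_{(3/2,2)}+\sum_{j=1}^{m-1}\big(\mathbf 1_{(4j-1,4j)}-\mathbf 1_{(4j+1,4j+2)}\big)
\]
is optimal. To check this, let $\mu=p+\frac12$ on the odd slots and $\mu=p-\frac12$ on the even slots. This function rises only when the store is full and falls only when it is empty. The windows are the intervals $(t_i-1,t_i+1)$. Every paired option is worth $\frac12$, every other option is worth $0$, and $q^*$ takes exactly one option from almost every pair, at full power. So $\mu$ is a reference price by (\ref{bound}). The profit is $2m-\frac32$.

The first cycle fills only half of the store, and the same is true of every optimal strategy. To see this, write $x_i=\ell[q](t_i)$ and $B=x_1-x_2+\dots+x_{2m-1}$. By (\ref{lower}), any admissible strategy has
\[
2B=\sum_{i\text{ odd}}y_i-\sum_{i\text{ even}}y_i\le\sum_{i\text{ odd}}h_i^++\sum_{i\text{ even}}h_i^-=2m-1 .
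\]
Its profit is $B+(B-x_1)\le(m-\frac12)+(m-1)$, and equality forces $x_1=\frac12$.

Now lower the price in the last slot from $2$ to $0$. The profit $\sum_{i<2m}(p_{i+1}-p_i)x_i$ is at most $1+2(m-2)$, with equality only if the store is full at every rise in price and empty at every fall. This is achieved by charging on $(4j,4j+1)$ and discharging on $(4j+2,4j+3)$ for $0\le j\le m-2$. Every optimal strategy now has $x_1=1$.

The action in the first slot thus depends on the price in the last, however large $m$ is, although in both cases the store completes $m-2$ full cycles in between. Contrary to a remark at the end of \cite[Section 4.1]{FMW}, full cycles do not localize the problem in time when $\tau>0$, even where a reference price exists.

\section{Conclusions}\label{sec:conc}
For a store of fixed capacity with no leakage and a $\tau$-regular cost, the reference price condition of \cite{FMW} is necessary as well as sufficient, despite the non-convexity of the switching constraint. It can be checked by comparing each opportunity to trade with at most one other. For costs which are constant on market slots, we have found the exact slot lengths which guarantee this, and for those lengths we have reduced the problem to a convex program with no integer variables.

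Two questions remain. We have not shown that $\tau$-regularity is the weakest useful hypothesis for costs which vary continuously in time. Also, since arbitrarily small leakage can remove the reference price, a theory for leaking stores would have to bound the resulting duality gap, and we have not attempted this.

\end{document}
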